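# An integral test for the consistency of the generalized information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider independent observations from a regular model with $d\ge2$ parameters in a cube, under Wald's conditions. Suppose the score has a uniformly bounded $\Psi$-moment, where $\Psi$ is doubling and $\Psi(t)/t^2$ is nondecreasing. If $\int_1^\infty\{t/\Psi(t)\}^{1/(d-1)}dt$ converges, then at interior parameters Wilks's theorem holds and every diverging penalty below the underfitting threshold is consistent. If the integral diverges, there is a single smooth model meeting these assumptions in which no deterministic penalty is consistent at every parameter. In that model BIC selects the largest candidate with probability tending to one at every interior parameter, and a deterministic penalty avoids overfitting everywhere only if it grows at least linearly.

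**AMS 2000 subject classifications:** Primary 62F12; secondary 62F05, 46E35.
**Keywords and phrases:** Model selection, information criterion, consistency, Wald conditions, Wilks's theorem.

**Contents**

1. Introduction
2. Generalized information criterion
3. Asymptotic properties
4. Proofs
5. Conclusions

## 1. Introduction

The generalized information criterion (GIC) charges a penalty $\alpha_n$ for each parameter. Xu and McLeod [16] studied it under Wald's conditions [15]. Their Theorem 3.1(2) states that GIC is consistent if $\alpha_n\to\infty$ and $\alpha_n/n\to r<\gamma$, where $\gamma$ measures the signal. This adds the linear penalties, $r>0$, to the familiar range $r=0$. For $r=0$ their proof needs the chi-square limit of the likelihood ratio, which Wald's conditions do not supply.

Other consistency results control the likelihood by envelope or entropy assumptions. Classical versions are in [12, 13]. Nguyen [10] assumes a square-integrable Lipschitz envelope and uses penalties of larger order than $\sqrt n$. Nguyen and Nguyen [11] reach any order larger than $\log n$ for Lipschitz mixtures. Gassiat and van Handel [7] show, under entropy conditions, that $\log\log n$ is the minimal order for strong consistency. The method of Ibragimov and Has'minskii [9, Chapters I and III] needs no envelope for the score, but in dimension $d\ge2$ it needs score moments of order greater than $d$.

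This article determines exactly which moment bounds on the score suffice, and how badly GIC can fail without them. The answer is an integral test, and there is no intermediate case. On one side of the test, the conclusions of [16] hold under weaker moment assumptions than those of [9]. On the other side, the assertion for $r=0$ is false for every sublinear penalty, in one fixed model that satisfies the conditions of [16] and has continuous, positive definite Fisher information. Under those conditions, the linear range found by Xu and McLeod is therefore the only part of $0\le r<\gamma$ in which consistency is guaranteed.

The integral is Calderón's condition for continuity of Sobolev functions [3, 4]. Narrow peaks in the likelihood are a standard way to make maximum likelihood inconsistent, as in Ferguson [5]. Here the estimator stays consistent and the model stays regular. The use of Baire category follows Freedman's work on Bayes estimates [6].

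## 2. Generalized information criterion

Let $\Theta=[-1,1]^d$, $d\ge2$. Let $Z_1,Z_2,\ldots$ be independent with density $f(z;\theta_0)$, where $\theta_0\in(-1,1)^d$ throughout. The candidates are all subsets $\mathcal S$ of $\mathcal S_K=\{1,\ldots,d\}$. A candidate has size $\kappa(\mathcal S)$ and parameter set
$$\Theta(\mathcal S)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin\mathcal S\}.$$
The true model $\mathcal S_0$ is the support of $\theta_0$, and $\kappa_0=\kappa(\mathcal S_0)$. With $l_n(\theta)=\sum_{i\le n}\log f(Z_i;\theta)$, the selected model $\hat{\mathcal S}_n$ minimizes
$$\mathrm{GIC}(\mathcal S)=-2\sup_{\Theta(\mathcal S)}l_n+\alpha_n\kappa(\mathcal S).\tag{2.1}$$
The penalty $\alpha_n\ge0$ is deterministic unless stated otherwise. GIC is *consistent at* $\theta_0$ if $\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}\to1$. It *overfits* when $\kappa(\hat{\mathcal S}_n)>\kappa_0$. Probabilities and expectations without a subscript refer to $\theta_0$.

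Write $D(\theta)=E\log\{f(Z;\theta_0)/f(Z;\theta)\}$, and put
$$\Lambda_n(\mathcal S)=2\Big\{\sup_{\Theta(\mathcal S)}l_n-l_n(\theta_0)\Big\},\qquad
\gamma=\min_{\kappa(\mathcal S)<\kappa_0}\frac{2\min_{\Theta(\mathcal S)}D}{\kappa_0-\kappa(\mathcal S)}.$$
Here $\gamma$ is the threshold of [16], with $\gamma=\infty$ if $\kappa_0=0$.

## 3. Asymptotic properties

Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous with $\Psi(1)=1$. Assume that $\Psi(t)/t^2$ is nondecreasing and that $\Psi$ is doubling, that is, $\Psi(2t)\le C\Psi(t)$. For $\kappa\ge2$ define
$$J_\kappa(\Psi)=\int_1^\infty\Big\{\frac t{\Psi(t)}\Big\}^{1/(\kappa-1)}dt.$$
We use three conditions.

**A1.** The density $f(z;\theta)$ is positive and continuous in $\theta$. Distinct parameters give distinct distributions. For every $\theta'\in\Theta$, $E_{\theta'}\sup_{\theta\in\Theta}|\log f(Z;\theta)|<\infty$.

**A2.** The family is defined on an open set containing $\Theta$. There the score $s_\theta(z)=\nabla_\theta\log f(z;\theta)$ exists and is continuous in $\theta$, and $I(\theta)=E_\theta s_\theta s_\theta^T$ is finite, continuous and positive definite.

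**A3.** $\sup_{\theta\in\Theta}E_\theta\Psi(|s_\theta|)<\infty$.

Condition A1 is a strong form of Wald's conditions on a compact set. Condition A2 makes the model regular.

**Theorem 3.1.** *Suppose $J_d(\Psi)<\infty$ and A1–A3 hold. Then for every $\mathcal S\supsetneq\mathcal S_0$,*
$$\Lambda_n(\mathcal S)-\Lambda_n(\mathcal S_0)\to\chi^2_{\kappa(\mathcal S)-\kappa_0}\quad\text{in distribution}.$$
*If $\alpha_n\to\infty$ and $\limsup\alpha_n/n<\gamma$, then GIC is consistent at $\theta_0$.*

**Theorem 3.2.** *Suppose $J_d(\Psi)=\infty$. There is a model with $\log f(z;\cdot)$ infinitely differentiable that satisfies A1–A3, satisfies conditions C1–C3 of [16] at every $\theta_0$, and has the following properties.*

1. *If $\alpha_n=O(n/\log^2n)$, then $\Pr\{\hat{\mathcal S}_n=\mathcal S_K\}\to1$ at every $\theta_0$.*
2. *If $\liminf\alpha_n/n=0$, then for each nonempty $\mathcal S\subsetneq\mathcal S_K$ there is a dense $G_\delta$ subset of $\Theta(\mathcal S)$ on which $\mathcal S_0=\mathcal S$ and $\limsup\Pr\{\hat{\mathcal S}_n=\mathcal S_K\}=1$.*
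3. *No sequence $\alpha_n$ makes GIC consistent at every $\theta_0$.*

The model in Theorem 3.2 is chosen before the penalty. Part 1 covers $\log\log n$, $\log n$ and $n^\nu$ with $0<\nu<1$, all of which are listed as consistent in [16].

**Corollary 3.1.** *For the class of models satisfying A1–A3, the following are equivalent.*

1. $J_d(\Psi)<\infty$.
2. *Every penalty with $\alpha_n\to\infty$ and $\alpha_n=o(n)$ is consistent in every model at every $\theta_0$.*
3. *Each model has some penalty that is consistent at every $\theta_0$.*

For $\Psi(t)=t^p$ with $p\ge2$, the condition is $p>d$. For $\Psi(t)$ proportional to $t^d\log^b(e+t)$ with $b\ge0$, it is $b>d-1$. Thus the exponent in [9] cannot be lowered to $d$, but the extra power can be replaced by a logarithmic factor. In particular, regularity and Wald's conditions are not enough even for two parameters.

The next proposition records what survives under A1 alone.

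**Proposition 3.1.** *Assume A1.*

1. *If $\liminf\alpha_n/n>0$, the probability of overfitting tends to zero. If also $\limsup\alpha_n/n<\gamma$, GIC is consistent at $\theta_0$.*
2. *For each probability measure $\pi$ on $(-1,1)^d$, some penalty $\alpha_n=o(n)$ is consistent at $\pi$-almost every $\theta_0$.*
3. *GIC is consistent at every $\theta_0$ with the random penalty*
$$\alpha_n=2\sup_\Theta l_n-2\log\Big(2^{-d}\int_\Theta e^{l_n(\theta)}d\theta\Big)+\log n.$$

Part 1 is the linear range of [16], and part 3 uses the familiar comparison with a mixture likelihood. Parts 2 and 3 limit how far Theorem 3.2 can be strengthened. The bad parameter sets cannot have positive measure under a fixed $\pi$ for every sublinear penalty, and the restriction to deterministic penalties cannot be dropped.

### 3.1. An example with no consistent penalty

The example is a normal mean model with an auxiliary observation that carries little Fisher information. Suppose $J_d(\Psi)=\infty$. By Lemma 4.2(2) we may replace $\Psi$ by $(\Psi+t^d)/2$, so we assume $\Psi(t)\ge t^d/2$.

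Enumerate the rational points of $(-1,1)^d$ as $q_1,q_2,\ldots$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $(-1,1)$. Let $c>0$ be a small constant. For each label $m=(j,k)$ with integers $j,k\ge1$, put
$$N_m=2^{j+k},\qquad H_m=N_mj^{-7/4},\qquad
w_m(\theta)=\frac{c\sqrt j}{N_m}\Big\{\frac1{k^2}+\chi\Big(\frac1{|\theta-q_j|}-k\Big)\Big\}.\tag{3.1}$$
The term involving $\chi$ is zero at $\theta=q_j$. Add a label $0$ with $w_0=1-\sum_{m\ne0}w_m$. For small $c$ we have $w_0\ge1/2$.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $m\ne0$, Lemma 4.2(2) and doubling provide a smooth $h_m:\mathbb T^d\to[0,H_m]$ such that
$$h_m(0)=H_m,\qquad e^{H_m}\int_{\{h_m>0\}}\big\{1+\Psi(N_m|\nabla h_m|)\big\}\le\frac c{N_m}.\tag{3.2}$$
Set $h_0=0$, $H_0=0$, $N_0=1$ and $g_m=e^{h_m}/\int e^{h_m}$. With $\phi$ the standard normal density on $\mathbb R^d$, the observation $Z=(Y,M,U)$ has density
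$$f(y,m,u;\theta)=\phi(y-\theta)\,w_m(\theta)\,g_m(u-N_m\theta).\tag{3.3}$$
Representing the copies of the torus by disjoint unit cubes turns this into a Lebesgue density.

One observation with label $m$ creates a lattice of very narrow peaks of height $H_m$ in the log-likelihood. The largest model can use these peaks, while the smaller models gain only $O_p(1)$. The weights make the sample sizes at which nearly linear peaks appear depend on $\theta_0$.

The selection problem itself is easy in this model. Keeping the coordinates of $\bar Y$ that exceed $n^{-1/4}$ in absolute value is consistent at every $\theta_0$.

## 4. Proofs

We begin with five lemmas. Constants $C$ may change from line to line and do not depend on $n$ or on the label $m$.

**Lemma 4.1.** *Under A1, almost surely,*
$$n^{-1}\Lambda_n(\mathcal S)\to-2\min_{\Theta(\mathcal S)}D.\tag{4.1}$$
*The limit is zero if $\mathcal S\supseteq\mathcal S_0$ and negative otherwise. GIC with a possibly random penalty is consistent at $\theta_0$ if $\limsup\alpha_n/n<\gamma$ almost surely and $\Pr\{\Lambda_n(\mathcal S_K)<\alpha_n\}\to1$.*

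*Proof of Lemma 4.1.* By the uniform strong law, $n^{-1}\{l_n(\theta)-l_n(\theta_0)\}\to-D(\theta)$ uniformly on $\Theta$. The function $D$ is continuous and vanishes only at $\theta_0$. This gives (4.1) and the sign of its limit, and it shows that $\gamma>0$.

By (4.1), $\mathcal S_0$ eventually beats every $\mathcal S\not\supseteq\mathcal S_0$ with $\kappa(\mathcal S)\ge\kappa_0$. By the definition of $\gamma$, it eventually beats every smaller model. Since $\Lambda_n(\mathcal S)-\Lambda_n(\mathcal S_0)\le\Lambda_n(\mathcal S_K)$, it beats every larger model when $\Lambda_n(\mathcal S_K)<\alpha_n$. □

The next lemma is Calderón's dichotomy [3, 4], proved here in the form needed.

**Lemma 4.2.**

1. *Suppose $\kappa=1$, or $\kappa\ge2$ and $J_\kappa(\Psi)<\infty$. Given $\varepsilon>0$, for every sufficiently small cube $Q\subset\mathbb R^\kappa$ and every Lipschitz function $G$ with average $G_Q$ over $Q$,*
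$$\sup_Q|G-G_Q|\le\varepsilon\Big\{1+\int_Q\Psi(|\nabla G|)\Big\}.$$
2. *Suppose $J_d(\Psi)=\infty$. Given $H,\varepsilon>0$, there is a smooth $h:\mathbb R^d\to[0,H]$, supported in $\{|x|\le\varepsilon\}$, with $h(0)=H$ and $\int\Psi(|\nabla h|)\le\varepsilon$. Also $J_d((\Psi+t^d)/2)=\infty$.*

*Proof of Lemma 4.2.* The function $\psi(t)=\Psi(t)/t$ is an increasing bijection of $(0,\infty)$.

(1) The standard potential estimate [8, Lemma 7.16] is
$$|G(x)-G_Q|\le C\int_Q|x-y|^{1-\kappa}|\nabla G(y)|\,dy.$$
Considering the cases $b\le\varepsilon\psi(a)$ and $b>\varepsilon\psi(a)$ gives $ab\le\varepsilon\Psi(a)+b\psi^{-1}(b/\varepsilon)$. Apply this with $a=|\nabla G(y)|$ and $b=C|x-y|^{1-\kappa}$. If $Q$ has diameter $\delta$, the second term contributes at most a constant times
$$\int_0^\delta\psi^{-1}(Cr^{1-\kappa}/\varepsilon)\,dr.$$
For $\kappa=1$ this tends to zero with $\delta$. For $\kappa\ge2$ it equals
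$$\int_0^\infty\min\big[\delta,\{C/(\varepsilon\psi(t))\}^{1/(\kappa-1)}\big]\,dt,$$
which tends to zero by dominated convergence.

(2) Put $t_i=2^i$ and $r_i=\psi(t_i)^{-1/(d-1)}\le1$ for $i\ge0$. By monotonicity, $J_d(\Psi)=\infty$ is equivalent to $\sum t_ir_i=\infty$. The corresponding terms for $(\Psi+t^d)/2$ are at least $\min(t_ir_i,1)$, so their sum also diverges.

Take a smooth $\eta:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\eta(0)=1$. Define
$$A=\sum_{i\le L}t_ir_i,\qquad\lambda=H/A,\qquad h(x)=\sum_{i\le L}\lambda t_ir_i\,\eta\Big(\frac x{\lambda r_i}\Big).$$
Then $0\le h\le h(0)=H$, and $h$ vanishes for $|x|>\lambda$. The $t_i$ are geometric, so $|\nabla h(x)|$ is at most a constant times the largest $t_i$ with $|x|\le\lambda r_i$. By doubling and the identity $\Psi(t_i)r_i^{d-1}=t_i$,
$$\int\Psi(|\nabla h|)\le C\sum_{i\le L}\Psi(t_i)(\lambda r_i)^d=CH^dA^{1-d}.$$
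Both this bound and $\lambda$ tend to zero as $L\to\infty$. □

The next proof uses two published results.

**(F1)** If the square roots of the densities are continuously differentiable in $\theta$ and the Fisher information is continuous, the family is differentiable in quadratic mean. The score then has mean zero, and for fixed $u$,
$$l_n(\theta_0+u/\sqrt n)-l_n(\theta_0)=u^T\Delta_n-\tfrac12u^TI(\theta_0)u+o_p(1),$$
where $\Delta_n=n^{-1/2}\sum_i s_{\theta_0}(Z_i)$. See [14, Lemma 7.6 and Theorem 7.2].

**(F2)** For independent centred real random variables $\xi_i$,
$$E\Psi\Big(\Big|\sum\xi_i\Big|\Big)\le C_\Psi\Big\{\Psi\Big(\big(\textstyle\sum E\xi_i^2\big)^{1/2}\Big)+\sum E\Psi(|\xi_i|)\Big\}.$$
This is a case of Burkholder's inequality for doubling functions [2, Theorem 21.1].

**Lemma 4.3.** *Assume A1–A3. Let $\mathcal S\supseteq\mathcal S_0$ have size $\kappa$, where either $\kappa\le1$ or $J_\kappa(\Psi)<\infty$. Then*
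$$\Lambda_n(\mathcal S)=W_n+o_p(1),\qquad W_n=\Delta_n^TI(\theta_0)^{-1}\Delta_n,$$
*where $\Delta_n$ and $I(\theta_0)$ are those of the submodel $\Theta(\mathcal S)$.*

*Proof of Lemma 4.3.* The case $\kappa=0$ is trivial. Otherwise we work in the coordinates of $\mathcal S$. Applying (F1) on finite grids, and using the tightness of $\Delta_n$, gives $\Lambda_n(\mathcal S)\ge W_n-o_p(1)$.

For the upper bound we mix with the true density, a standard device (see [1]). Fix $\tau\in(0,1)$, write $f_0=f(\cdot;\theta_0)$, and set
$$\bar f_\theta=(1-\tau)f(\cdot;\theta)+\tau f_0,\qquad
F_n(u)=\sum_{i\le n}\log\frac{\bar f_{\theta_0+u/\sqrt n}(Z_i)}{f_0(Z_i)}$$
for $u$ in the cube $T_n=\sqrt n\{\Theta(\mathcal S)-\theta_0\}$. By concavity of the logarithm,
$$(1-\tau)\Lambda_n(\mathcal S)\le2\sup_{T_n}F_n.\tag{4.2}$$

The score of the mixture is $\bar s_\theta=a_\theta s_\theta$, where $a_\theta=(1-\tau)f(\cdot;\theta)/\bar f_\theta\le1$. Since $\Psi(at)\le a\Psi(t)$ for $0\le a\le1$,
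$$\int\bar s_\theta\bar f_\theta=0,\qquad\int\Psi(|\bar s_\theta|)\bar f_\theta\le C.$$
Also $|\bar s_\theta|^2\bar f_\theta\le|s_\theta|^2f(\cdot;\theta)$. By the generalized dominated convergence theorem, the mixture has continuous Fisher information. So (F1) applies to it, with score $(1-\tau)s_{\theta_0}$ at $\theta_0$. Maximizing the resulting quadratic gives, for each fixed $u$,
$$F_n(u)\le W_n/2+o_p(1).\tag{4.3}$$

Let $\rho_\theta=\int(\bar f_\theta f_0)^{1/2}\ge\sqrt\tau$. There is $c_1>0$ such that
$$1-\rho_\theta\ge c_1|\theta-\theta_0|^2\quad\text{on }\Theta(\mathcal S).$$
Near $\theta_0$ this follows from differentiability in quadratic mean with nonsingular information. Elsewhere it follows from identifiability, continuity and compactness.

Let $\tilde E_\theta$ denote expectation for independent observations with density $(\bar f_\theta f_0)^{1/2}/\rho_\theta$. This density is at most $\bar f_\theta/\tau$, so $\tilde E_\theta\Psi(|\bar s_\theta|)\le C$ and $\tilde E_\theta|\bar s_\theta|^2\le C$. By Cauchy–Schwarz,
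$$|\tilde E_\theta\bar s_\theta|
=\rho_\theta^{-1}\Big|\int\bar s_\theta\bar f_\theta^{1/2}\big(f_0^{1/2}-\bar f_\theta^{1/2}\big)\Big|
\le C(1-\rho_\theta)^{1/2}.$$
Apply (F2) to each coordinate of the centred sum of scores. Use $n\Psi(t/\sqrt n)\le\Psi(t)$ and the fact that a doubling function grows at most polynomially. With $\theta=\theta_0+u/\sqrt n$, this yields
$$\begin{aligned}
E\big[e^{F_n(u)/2}\{1+\Psi(|\nabla F_n(u)|)\}\big]
&=\rho_\theta^n\,\tilde E_\theta\Big\{1+\Psi\Big(\Big|n^{-1/2}\sum_i\bar s_\theta(Z_i)\Big|\Big)\Big\}\\
&\le Ce^{-n(1-\rho_\theta)}\{1+n(1-\rho_\theta)\}^C\\
&\le Ce^{-c_1|u|^2/2}.
\end{aligned}$$
The function $G_n=\max(F_n,0)$ is Lipschitz on $T_n$, and its gradient vanishes almost everywhere on $\{F_n\le0\}$. Hence for every $R\ge0$,
$$E\int_{T_n\cap\{|u|\ge R\}}\{G_n+\Psi(|\nabla G_n|)\}\le C\int_{|u|\ge R}e^{-c_1|u|^2/2}du.\tag{4.4}$$

Fix $\varepsilon>0$, and choose a side length $\delta\le\kappa^{-1/2}$ small enough for Lemma 4.2(1). Cover $\{|u|\le R+1\}$ by finitely many fixed cubes of side $\delta$, with centres $u_i$. These cubes lie in $T_n$ for large $n$. Every other point of $T_n$ lies in a cube of side $\delta$ contained in $T_n\cap\{|u|\ge R\}$. Therefore
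$$\sup_{T_n}G_n\le\max_iG_n(u_i)+\delta^{-\kappa}\int_{T_n\cap\{|u|\ge R\}}G_n
+2\varepsilon\Big\{1+\int_{T_n}\Psi(|\nabla G_n|)\Big\}.$$
By (4.4), the last two terms have arbitrarily small expectation, uniformly in $n$, if we choose first $\varepsilon$ small and then $R$ large. With (4.3) this gives $\sup G_n\le W_n/2+o_p(1)$. By (4.2), $(1-\tau)\Lambda_n(\mathcal S)\le W_n+o_p(1)$. Since $W_n$ is tight, letting $\tau\downarrow0$ completes the proof. □

**Lemma 4.4.** *For small enough $c$, the model (3.3) is infinitely differentiable in $\theta$ and satisfies A1–A3 and conditions C1–C3 of [16]. Moreover $D(\theta)\le|\theta-\theta_0|^2$.*

*Proof of Lemma 4.4.* The model is defined for all $\theta\in\mathbb R^d$. The term involving $\chi$ in (3.1) vanishes when $|\theta-q_j|\le1/(k+1)$, so its derivatives of order $r$ are bounded by $C_rk^{2r}$. Thus $\sum_{m\ne0}w_m$ converges uniformly with all its derivatives, and $\log f$ is smooth. The first two derivatives of $\log w_0$ are $O(c)$. For $m=(j,k)$,
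$$|\nabla\log w_m|\le Ck^4,\qquad\|\nabla^2\log w_m\|\le Ck^8,\tag{4.5}$$
with $C$ independent of $c$.

*Condition A1.* The normal component identifies $\theta$. We have $|\log g_m|\le H_m$ and $|\log w_{(j,k)}|\le C(j+k)\le CH_{(j,k)}$. So $\sup_\Theta|\log f|\le C(1+|Y|^2+H_M)$. For given $j$ and $\theta$, the term involving $\chi$ is nonzero for at most two values of $k$. Hence
$$E_\theta H_M\le c\sum_jj^{-5/4}\Big(2+\sum_kk^{-2}\Big)<\infty.$$

*Conditions A2 and A3.* The score is
$$(Y-\theta)+\nabla\log w_M(\theta)-N_M\nabla h_M(U-N_M\theta).$$
The first term is standard normal. By (4.5), the second has uniformly bounded moments of every order. By (3.2) and $g_m\le e^{H_m}$, the third has $\Psi$-moment at most $c$. Doubling now gives A3.

The three terms are uncorrelated, so
$$I(\theta)=\mathrm{Id}+\sum_m\frac{\nabla w_m\nabla w_m^T}{w_m}+\sum_mw_mN_m^2\int g_m\nabla h_m\nabla h_m^T.$$
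Since $t^2\le1+\Psi(t)$, (3.2) implies
$$e^{H_m}N_m^2\int|\nabla h_m|^2\le c/N_m.\tag{4.6}$$
Both series therefore converge uniformly, and A2 follows.

*The divergence.* Up to a constant, $D(\theta)$ equals
$$\tfrac12|\theta-\theta_0|^2-\sum_mw_m(\theta_0)\log w_m(\theta)
-\sum_mw_m(\theta_0)\int g_m(u-N_m\theta_0)h_m(u-N_m\theta)\,du.$$
By (4.5), the Hessian of the first series is $O(c)$. In each integral of the second series, differentiate twice and integrate by parts once. Since $|\nabla g_m|\le e^{H_m}|\nabla h_m|$, Cauchy–Schwarz and (4.6) bound its Hessian by $c/N_m$. Its gradient has the same bound by (3.2). These bounds justify termwise differentiation.

For small $c$, chosen independently of $\theta_0$, the eigenvalues of $\nabla^2D$ thus lie in $[1/2,2]$. As $D$ attains its minimum zero at $\theta_0$, we get $D(\theta)\le|\theta-\theta_0|^2$.

*Conditions C1–C3.* Condition C1 asks for a positive divergence gap for every other model of size at most $\kappa_0$, which Lemma 4.1 provides. Condition C2 asks that the true model be a candidate contained in a largest candidate of bounded size, which is immediate. Condition C3 asks for Wald's conditions and for almost sure convergence of the maximum likelihood estimator in each candidate. The strictly convex function $D$ has a unique minimizer on each $\Theta(\mathcal S)$, so this follows from the uniform strong law. □

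**Lemma 4.5.** *In the model (3.3) there are numbers $\varepsilon_j\to0$ with the following property. If $m=(j,k)$, $N_m\le n<2N_m$ and $w_m(\theta_0)\ge c\sqrt j/N_m$, then*
$$\Pr\{\Lambda_n(\mathcal S_K)\ge H_m\}\ge1-\varepsilon_j.$$

*Proof of Lemma 4.5.* Write $N=N_m$ and $H=H_m$. For $u\in\mathbb T^d$, choose measurably $\theta(u)\in\Theta$ with
$$N\theta(u)=u\pmod{\mathbb Z^d},\qquad|\theta(u)-\theta_0|\le\sqrt d/N.$$
For an index $i$ with $M_i=m$, put
$$V_i=\sum_{i'\le n,\ i'\ne i}\log\frac{f(Z_{i'};\theta(U_i))}{f(Z_{i'};\theta_0)}.$$
Call $i$ *good* if
$$h_m(U_i-N\theta_0)=0,\qquad
\log\frac{\phi(Y_i-\theta(U_i))}{\phi(Y_i-\theta_0)}\ge-\frac H8,\qquad V_i\ge-\frac H4.$$

Condition on $M_i=m$. By (3.2), the first requirement fails with probability at most $c/N\le1/H$. By Markov's inequality, the second fails with probability at most $C/H$. For the third, condition further on $Z_i$. Then $EV_i^+\le Ee^{V_i}=1$, and Lemma 4.4 gives $EV_i\ge-nd/N^2\ge-d$. Hence $EV_i^-\le1+d$, and the third requirement also fails with probability at most $C/H$.

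The probability that no observation has label $m$ is at most $e^{-c\sqrt j}$. The expected number with that label is at most $4c\sqrt j$. So a good index exists except with probability at most
$$e^{-c\sqrt j}+C\sqrt j/H\le e^{-c\sqrt j}+Cj^{9/4}2^{-j}.$$

Let $i$ be good. At $\theta(U_i)$, the factor $g_m$ of observation $i$ is $e^H$ times its value at $\theta_0$. Its factor $w_m$ is at least $1/(2k^2)$ times its value at $\theta_0$. Therefore
$$l_n(\theta(U_i))-l_n(\theta_0)\ge H-\frac H8-\frac H4-\log(2k^2).$$
Since $H=2^{j+k}j^{-7/4}$, the right side is at least $H/2$ for all $k$ once $j$ is large. □

### 4.1. Proofs of the theorems

*Proof of Theorem 3.1.* We have $t/\Psi(t)\le1$ for $t\ge1$. So $J_d(\Psi)<\infty$ implies $J_\kappa(\Psi)<\infty$ for $2\le\kappa\le d$, and Lemma 4.3 applies to every $\mathcal S\supseteq\mathcal S_0$.

The quadratic forms for $\mathcal S$ and $\mathcal S_0$ are the squared lengths of the projections of one asymptotically standard normal vector onto nested subspaces of dimensions $\kappa(\mathcal S)$ and $\kappa_0$. Their difference has the stated limit. Also $\Lambda_n(\mathcal S_K)=O_p(1)$, so consistency follows from Lemma 4.1. □

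*Proof of Theorem 3.2 (1).* Take the model (3.3), which has the required regularity by Lemma 4.4. Since $\Psi(t)\ge t^d/2$, we have $J_\kappa(\Psi)<\infty$ for $2\le\kappa<d$. Lemma 4.3 covers the proper submodels that contain $\mathcal S_0$, and (4.1) covers the others. Thus at each $\theta_0$,
$$B_n:=\max_{\mathcal S\ne\mathcal S_K}\Lambda_n(\mathcal S)^+=O_p(1).$$
The largest model is the unique minimizer of GIC whenever
$$\Lambda_n(\mathcal S_K)>B_n+d\alpha_n.\tag{4.7}$$

Take $m=(j,1)$ with $j=\lfloor\log_2n\rfloor-1$. By (3.1), the hypotheses of Lemma 4.5 hold at every $\theta_0$. Here $H_m$ has order $n/(\log n)^{7/4}$, so $H_m\to\infty$ and $\alpha_n=o(H_m)$. Hence (4.7) has probability tending to one. □

*Proof of Theorem 3.2 (2).* For each $j$, let $\mathcal K_j$ be the set of $k\ge1$ such that
$$\alpha_n\le n/j^2\quad\text{for some }n\in[2^{j+k},2^{j+k+1}).$$
This set is infinite because $\liminf\alpha_n/n=0$. Define the open set
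$$O_j=\bigcup_{k\in\mathcal K_j}\Big\{\theta\ne q_j:\Big|\frac1{|\theta-q_j|}-k\Big|<\frac12\Big\}.$$
It contains spheres of arbitrarily small radius about $q_j$. If $q_j\in\Theta(\mathcal S)$, then $q_j$ is in the closure of $O_j\cap\Theta(\mathcal S)$, because $\mathcal S$ is nonempty.

It follows that $\bigcup_{j\ge j_0}O_j\cap\Theta(\mathcal S)$ is open and dense in $\Theta(\mathcal S)$ for every $j_0$. So is the set of points of $(-1,1)^d$ with support exactly $\mathcal S$. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$.

Fix $\theta_0$ in this intersection. For infinitely many $j$ there are a label $m=(j,k)$ and a sample size $n\in[N_m,2N_m)$ with
$$w_m(\theta_0)\ge c\sqrt j/N_m,\qquad\alpha_n\le n/j^2\le2j^{-1/4}H_m.$$
Along these choices $n\to\infty$ and $H_m\to\infty$. By Lemma 4.5, the probability of (4.7) tends to one along them. □

*Proof of Theorem 3.2 (3).* If $\liminf\alpha_n/n=0$, apply part 2. Otherwise choose $t\in(0,1)$ with $2t^2<\liminf\alpha_n/n$, and let $\theta_0=(1/2,t,0,\ldots,0)$. By (4.1) and Lemma 4.4,
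$$\lim n^{-1}\{\Lambda_n(\{1,2\})-\Lambda_n(\{1\})\}\le2t^2.$$
Almost surely, the model $\{1\}$ eventually beats the true model $\{1,2\}$. □

*Proof of Corollary 3.1.* Since $\gamma>0$, Theorem 3.1 shows that 1 implies 2. Clearly 2 implies 3. Theorem 3.2(3) shows that 3 implies 1. □

*Proof of Proposition 3.1.* By (4.1), $\Lambda_n(\mathcal S_K)=o(n)$ almost surely. Overfitting requires $\Lambda_n(\mathcal S_K)\ge\alpha_n$. This and Lemma 4.1 prove part 1.

For part 2, draw $\theta_0$ from $\pi$. Choose $n_1<n_2<\cdots$ so that, under the joint law,
$$\Pr\Big\{\sup_{n\ge n_i}\Lambda_n(\mathcal S_K)/n\ge1/i\Big\}\le2^{-i}.$$
Put $\alpha_n=n/i$ for $n_i\le n<n_{i+1}$. By Borel–Cantelli and Fubini, for $\pi$-almost every $\theta_0$ we have $\Lambda_n(\mathcal S_K)<\alpha_n$ eventually, almost surely. Lemma 4.1 applies.

For part 3, let $R_n=2^{-d}\int_\Theta e^{l_n(\theta)-l_n(\theta_0)}d\theta$. Then
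$$\alpha_n=\Lambda_n(\mathcal S_K)-2\log R_n+\log n.$$
The uniform strong law and the continuity of $D$ give $n^{-1}\log R_n\to0$, so $\alpha_n=o(n)$ almost surely. Since $ER_n=1$,
$$\Pr\{\alpha_n\le\Lambda_n(\mathcal S_K)\}=\Pr\{R_n\ge\sqrt n\}\le n^{-1/2}.$$
Lemma 4.1 completes the proof. □

## 5. Conclusions

For regular models under Wald's conditions, a uniform $\Psi$-moment bound on the score either validates every diverging sublinear penalty or fails to guarantee that any consistent deterministic penalty exists. Calderón's integral, taken in the dimension of the largest candidate, decides which. When it diverges, the linear penalties of Xu and McLeod cannot be lowered: in the model (3.3), the probability of overfitting tends to zero at every interior parameter if and only if $\liminf\alpha_n/n>0$.

The test concerns classes of models. A particular model with a heavy-tailed score may still behave well because of further structure, such as a concave log-likelihood. The dimension is also fixed throughout. A natural next question is how the required moment bounds must grow when the largest candidate grows with the sample size.

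## References

[1] Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields* **97** 113–150.

[2] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability* **1** 19–42.

[3] Calderón, A. P. (1951). On the differentiability of absolutely continuous functions. *Rivista di Matematica della Università di Parma* **2** 203–213.

[4] Cianchi, A. (1996). Continuity properties of functions from Orlicz–Sobolev spaces and embedding theorems. *Annali della Scuola Normale Superiore di Pisa* **23** 575–608.

[5] Ferguson, T. S. (1982). An inconsistent maximum likelihood estimate. *Journal of the American Statistical Association* **77** 831–834.

[6] Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* **36** 454–456.

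[7] Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory* **59** 1115–1128.

[8] Gilbarg, D. and Trudinger, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

[9] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[10] Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.

[11] Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

[12] Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. *Journal of Multivariate Analysis* **27** 392–403.

[13] Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics* **71** 207–225.

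[14] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

[15] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20** 595–601.

[16] Xu, C. and McLeod, A. I. (2012). Further asymptotic properties of the generalized information criterion. *Electronic Journal of Statistics* **6** 656–663.
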